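# SUP-NORM RATES FOR POSTERIOR DENSITY ESTIMATION WITH NESTED PARTICLE FILTERS IN MODELS WITH SMOOTH LIKELIHOODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nested particle filter approximates the posterior distribution of static parameters with $N$ parameter particles, each carrying $M$ state particles. For a stochastic Lorenz 96 model with a Lipschitz prior, Míguez, Crisan and Mariño gave almost sure sup-norm rates with exponents $1/6$ and $1/10$ for kernel estimates of a one- and a two-dimensional posterior marginal. We show that a kernel adapted to the prior, applied to the same particles, raises these exponents to $1/2$ and $1/3$. Both become $1/2$ for a wide class of priors that includes the uniform one. The rates hold with an arbitrarily small loss in the exponent, at each fixed time and for every $M\ge1$, provided that the initial state has an exponential moment. More generally, for sufficiently smooth likelihoods on a compact box and a Hölder prior of order $\beta\ge1$, we obtain the exponent $\min\{1/2,\beta/(\beta+k)\}$ for $k$-dimensional marginals. In the worst case over this class, no estimator based on the parameter particles has a better exponent.

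***Index Terms*—** Nested particle filtering, Bayesian parameter estimation, density estimation, Christoffel–Darboux kernel, minimax rates.

## 1. INTRODUCTION

Calibrating a dynamic model against a stream of data calls for the posterior distribution of its static parameters, and often for the probability density function (pdf) itself. The SMC$^2$ method [1] approximates this distribution but revisits past observations. The nested particle filter of Crisan and Míguez [2] is recursive, because it moves the parameter particles by a small random jitter. Its error bound for integrals is of order $N^{-1/2}+M^{-1/2}$ [2], and it converges uniformly over time under stability assumptions [3].

Density estimation with this filter was studied by Míguez, Crisan and Mariño [4]. Their Theorem 1 concerns the forcing parameter $\mathsf F\in\mathbb R$ and the closure parameter $\mathsf A\in\mathbb R^2$ of a stochastic Lorenz 96 model. For a Lipschitz prior, it gives sup-norm errors of order $N^{-(1-\epsilon)/6}$ and $N^{-(1-\epsilon)/10}$. For standard particle filters in dimension $k$, sup-norm exponents up to $1/(2k+2)$ appear in [5], and integrated square errors are treated in [6]. Even with independent samples, the minimax sup-norm rate for a Lipschitz pdf is $(\log N/N)^{1/(k+2)}$ [7].

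In this paper we go beyond that benchmark without altering the filter. The posterior is the product of a known prior, which may be rough, and an unknown likelihood, which we prove to be very smooth. We therefore replace the convolution kernel of [4] by one that estimates the second factor only. The table compares the exponents, up to arbitrarily small losses. Ours hold at a fixed time, for every $M\ge1$, when the initial state has an exponential moment.

| | $\mathsf F$ | $\mathsf A$ |
|---|---|---|
| Theorem 1 of [4], Lipschitz prior | 1/6 | 1/10 |
| Independent samples, arbitrary Lipschitz pdf [7] | 1/3 | 1/4 |
| This paper, Lipschitz prior | **1/2** | **1/3** |
| This paper, prior with Lipschitz gradient, or thick (Section 2.4) | **1/2** | **1/2** |

We also prove lower bounds for estimators based on the parameter particles. The exponent $1/2$ cannot be exceeded in the Lorenz 96 model, as long as the marginal depends on the last observation. The exponent $1/3$ cannot be exceeded, for a suitable Lipschitz prior, over the class of smooth models that we treat.

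Several ideas are borrowed. Nagel and Sudret [8] write the posterior as the prior times an orthogonal polynomial series, in problems where the likelihood can be evaluated. Our estimator is a form of regularised least-squares density ratio fitting [9]. Christoffel functions are used to control pointwise errors for independent data in [10, 11], and the exponent $\beta/(\beta+k)$ is known from estimation in regions of very low density [12]. A fixed $M$ is possible because of the unbiasedness of particle filters [13], as in [1].

The main difficulty here is that the test functions may be of size $\sqrt N$ where the prior is small, and jittering can move particles into such regions. We handle this with two tools. One is a concentration inequality for the nested filter in terms of the prior $L_2$ norm. The other bounds the gradient of a polynomial under an arbitrary Lipschitz weight. It compares an $L_1$ norm with an $L_2$ norm, and needs none of the structural conditions on the weight that arise when both norms are the same [14].

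Section 2 describes the models. Section 3 recalls the filter and proves the concentration inequality. The estimator and its rates are in Section 4, the lower bounds in Section 5, and Section 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1. Notation

We write $(f,\mu)$ for the integral of $f$ with respect to a measure or pdf $\mu$. The parameter set is a compact box, rescaled to be $\mathsf S=[0,1]^d$, and $\|\cdot\|_\infty$ is the supremum norm on $\mathsf S$. Throughout, $N\ge3$. The positive constants $C$ and $c$ may change from line to line. They never depend on $N$, $M$, the polynomial degree or the test function.

Let $\mathcal P_n$ be the real polynomials of degree at most $n$ in each variable. For a cube $\mathsf Q\subset\mathbb R^k$ of side $\rho$ and $q\in\mathcal P_n$, the classical inequalities of Nikolskii and Markov are

$$\sup_{\mathsf Q}q^2\le\frac{(n+1)^{2k}}{\rho^{k}}\int_{\mathsf Q}q^2,\qquad \sup_{\mathsf Q}|\partial_jq|\le\frac{2n^2}{\rho}\sup_{\mathsf Q}|q|.\tag{1}$$

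On a convex body $\mathsf D$, that is, a compact convex set with nonempty interior, one has [15]

$$\sup_{\mathsf D}\|\nabla q\|\le C_{\mathsf D}\,n^2\sup_{\mathsf D}|q|.\tag{2}$$

### 2.2. State space models

The parameter $\Theta$ has a bounded prior pdf $\mu_0$ on $\mathsf S$. The initial state $X_0\sim\tau_0$ is independent of $\Theta$. Given $\Theta=\theta$, the states form a Markov chain with kernel $\tau_\theta$, and the observations are conditionally independent given the states.

We fix $t\ge1$ and the data $y_{1:t}$. The likelihood of $(\theta,X_s=x)$ given $y_s$ is denoted $g_{s,\theta}(x)$, and may be scaled by a constant. Since jittering changes the parameter at every step, we define

$$\mathcal L_t(\theta_{1:t})=\int\tau_0(dx_0)\prod_{s=1}^t\tau_{\theta_s}(dx_s|x_{s-1})\,g_{s,\theta_s}(x_s),\qquad \ell_t(\theta)=\mathcal L_t(\theta,\dots,\theta).\tag{3}$$

The posterior pdf is $\mu_t=L_t\mu_0$, where $L_t=\ell_t/(\ell_t,\mu_0)$.

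For $\alpha\in(0,1)$ and $R\ge1$, we call the model **$(\alpha,R)$-regular** at time $t$ if:

- **(R1)** $0<g_{s,\theta}\le1$ for $s\le t$, and $\mathcal L_t\ge1/R$ on $\mathsf S^t$.
- **(R2)** $|\mathcal L_t(\theta_{1:t})-\mathcal L_t(\theta'_{1:t})|\le R\sum_s\|\theta_s-\theta'_s\|$ on $\mathsf S^t$.
- **(R3)** For every $n\ge0$ there is $P\in\mathcal P_n$ with $\|\ell_t-P\|_\infty\le Re^{-n^\alpha}$.

Note that (R1) implies $1/R\le L_t\le R$.

### 2.3. Stochastic Lorenz 96 model

The forecast model used for inference in [4] has $J$ cyclically indexed variables, which obey

$$\begin{aligned}Z_{j,m}={}&Z_{j,m-1}-\Delta Z_{j-1,m-1}(Z_{j-2,m-1}-Z_{j+1,m-1})\\&+\Delta\left[\mathsf f-Z_{j,m-1}-Z_{j,m-1}(\mathsf a_1+\mathsf a_2Z_{j,m-1})\right]+\sqrt\Delta\,\sigma\zeta_{j,m}.\end{aligned}\tag{4}$$

The $\zeta_{j,m}$ are independent standard Gaussian variables. An observation is collected every $n_o$ steps, so $X_s=(Z_{j,sn_o})_j$, and $g_{s,\theta}(x)=\exp\{-\|y_s-x\|^2/(2\sigma_y^2)\}$. Here $d=3$, and $\theta$ is the rescaled vector $(\mathsf f,\mathsf a_1,\mathsf a_2)$.

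**Lemma 1.** *If $E e^{\eta\|X_0\|}<\infty$ for some $\eta>0$, then for every $t$ and $y_{1:t}$ the model (4) is $(\alpha,R)$-regular for some $\alpha$ and $R$.*

**Proof.** Let $W$ collect $X_0$ and all the $\zeta_{j,m}$ with $m\le tn_o$. The recursion (4) is polynomial. Hence $\mathcal L_t(\theta_{1:t})=Ee^{-H(\theta_{1:t},W)}$ for a polynomial $H$ that is nonnegative at real arguments. Let $\nu-1$ be its degree in $W$.

On bounded sets of complex parameters, $\|\nabla_\theta H\|\le C(1+\|W\|)^{\nu-1}$. Therefore $|e^{-H}|\le e$ on the polydisc of radius $c(1+\|W\|)^{1-\nu}$ around any real point in a bounded neighbourhood of $\mathsf S^t$. By Cauchy's estimate, every parameter derivative of $e^{-H}$ of order $m\ge1$ is bounded at such points by
$$e\,m!\,C^m(1+\|W\|)^{(\nu-1)m}.$$
Since $W$ has an exponential moment, the expectation of this bound is at most $(Cm)^{\nu m}$. By dominated convergence, $\mathcal L_t$ is smooth. It is also positive, so (R1) and (R2) hold for large $R$.

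For (R3), substitute $\theta_i=(1+\cos\omega_i)/2$ in $\ell_t$. The same argument applies in the variable $\omega$, on the strip $|\mathrm{Im}\,\omega_i|\le1$. We obtain a function that is even and periodic in each $\omega_i$, with derivatives of order $m$ bounded by $(Cm)^{\nu m}$.

Write $|j|=\max_ij_i$. For $j\ne0$, integration by parts bounds the coefficient of $\prod_i\cos(j_i\omega_i)$ by $2^d(Cm)^{\nu m}|j|^{-m}$. Taking $m=\lfloor c|j|^{1/\nu}\rfloor$ with $c$ small gives the bound $Ce^{-c|j|^{1/\nu}}$. The part of the cosine series with $|j|\le n$ belongs to $\mathcal P_n$ as a function of $\theta$. Summing the remaining terms proves (R3) for any $\alpha<1/\nu$. ∎

No tail condition on $X_0$ is stated in [4]. Ours holds for the uniform initial law used there, and for Gaussian laws.

### 2.4. Problem statement

After reordering coordinates, write $\theta=(u,v)$ with $u\in[0,1]^k$ and $1\le k\le d$. We want to estimate $\mu_{t,k}(u)=\int\mu_t(u,v)\,dv$ uniformly on the closed cube. For $k=d$ there is no integral, and the target is the joint pdf. We consider two kinds of priors.

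- The prior is **$\beta$-Hölder**, with $\beta\ge1$, if it has derivatives of order $\lceil\beta\rceil-1$ on $\mathsf S$ that are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. The case $\beta=1$ means Lipschitz. The prior may vanish on any set, and need not vanish on the boundary.
- The prior is **thick**, with exponent $b>0$, if it vanishes outside a convex body $\mathsf D\subseteq\mathsf S$ and gives mass at least $cr^b$ to every ball of radius $r\le1$ centred in $\mathsf D$. No continuity is required. Uniform priors, truncated Gaussians and products of bounded beta pdf's are thick.

## 3. NESTED PARTICLE FILTERING SCHEME

### 3.1. Standard particle filter

**Algorithm 1.** *The inputs at time $s$ are a parameter $\theta$ and states $x^{(1)},\dots,x^{(M)}$.*

**Computations:**

- *Draw $\bar x^{(j)}\sim\tau_\theta(\cdot|x^{(j)})$ independently, $j=1,\dots,M$.*
- *Draw $\tilde x^{(1)},\dots,\tilde x^{(M)}$ independently from the $\bar x^{(j)}$, with probabilities proportional to $g_{s,\theta}(\bar x^{(j)})$.*

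**Outputs:** *The states $\tilde x^{(j)}$ and the weight $\lambda=\frac1M\sum_jg_{s,\theta}(\bar x^{(j)})$.*

### 3.2. Nested algorithm

Let $\kappa_N$ be any Markov kernel on $\mathsf S$ such that

$$\sup_{\theta'\in\mathsf S}\int\|\theta-\theta'\|^2\kappa_N(d\theta|\theta')\le\frac{c_\kappa^2}{N}.\tag{5}$$

Theorem 1 of [4] assumes the analogous bound for all moments. The following is the algorithm of [2, 4].

**Algorithm 2.** *Start with independent draws $\theta_0^{(i)}\sim\mu_0$ and $x_0^{(i,j)}\sim\tau_0$, for $i\le N$ and $j\le M$.*

**Computations at time $s$:**

- *Independently for each $i$, draw $\bar\theta_s^{(i)}\sim\kappa_N(\cdot|\theta_{s-1}^{(i)})$. Run Algorithm 1 on $\bar\theta_s^{(i)}$ and $\{x_{s-1}^{(i,j)}\}_j$, to obtain $\{\tilde x_s^{(i,j)}\}_j$ and a weight $\lambda_i$.*
- *Draw $N$ pairs $(\theta_s^{(i)},\{x_s^{(i,j)}\}_j)$ independently from the pairs $(\bar\theta_s^{(l)},\{\tilde x_s^{(l,j)}\}_j)$, with probabilities proportional to $\lambda_l$.*

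**Outputs:** *The measures $\mu_s^N=\frac1N\sum_i\delta_{\theta_s^{(i)}}$ and $\pi_s^N=\frac1{NM}\sum_{i,j}\delta_{(\theta_s^{(i)},x_s^{(i,j)})}$.*

### 3.3. A concentration inequality

We first compare $\pi^N_s$ with the exact filter of the model whose parameter moves according to $\kappa_N$. Define
$$\Gamma_sF(\theta,x)=\iint g_{s,\theta'}(x')F(\theta',x')\,\tau_{\theta'}(dx'|x)\,\kappa_N(d\theta'|\theta).$$
Let $\pi_0=\mu_0\otimes\tau_0$ and $(F,\pi_s)=(\Gamma_sF,\pi_{s-1})/(\Gamma_s1,\pi_{s-1})$. These measures do not depend on $M$.

Let $\Theta_0,\Theta_1,\dots$ be the Markov chain with initial pdf $\mu_0$ and kernel $\kappa_N$. For a function $q$ of the parameter alone,

$$(q,\pi_t)=\frac{E[q(\Theta_t)\mathcal L_t(\Theta_{1:t})]}{E[\mathcal L_t(\Theta_{1:t})]}.\tag{6}$$

The denominator equals $\prod_{s\le t}(\Gamma_s1,\pi_{s-1})$. Under (R1) each factor is at most $1$, so each is at least $1/R$.

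We call $\varphi:\mathsf S\to[0,\sqrt N]$ an **envelope** if it is $\sqrt N$-Lipschitz and $(\varphi^2,\mu_0)\le1$. An event holds **with high probability** (w.h.p.) if its complement has probability at most $CN^{-3}$.

**Lemma 2.** *Assume (R1) and (5). Let $0\le s\le t$ and $M\ge1$. If $\varphi$ is an envelope and $F$ is measurable with $|F(\theta,x)|\le\varphi(\theta)$, then w.h.p.*

$$(\varphi^2,\mu_s^N)\le C\log N,\qquad|(F,\pi_s^N)-(F,\pi_s)|\le\frac{C\log N}{\sqrt N}.\tag{7}$$

*For $s\ge1$, the mean weight $\bar\lambda=\frac1N\sum_i\lambda_i$ at time $s$ is at least $1/(2R)$ w.h.p. All constants depend only on $t$, $R$ and $c_\kappa$.*

**Proof.** The function $\varphi_+=(\varphi+c_\kappa)/(1+c_\kappa)$ is again an envelope. By Minkowski's inequality and (5),

$$\Big(\int\varphi^2\,d\kappa_N(\cdot|\theta)\Big)^{1/2}\le(1+c_\kappa)\varphi_+(\theta),\qquad\text{hence}\qquad|\Gamma_sF|\le(1+c_\kappa)\varphi_+.\tag{8}$$

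By induction, it follows that $|(F,\pi_s)|\le C$.

We use one probabilistic estimate repeatedly. Suppose that $\xi_1,\dots,\xi_N$ are independent given a $\sigma$-algebra $\mathcal G$, and that $|\xi_i|\le\sqrt N$. Put $V=\frac1N\sum_iE[\xi_i^2|\mathcal G]$ and $z=3\log N$. Then w.h.p.

$$\frac1N\sum_i\xi_i^2\le2V+z,\qquad\Big|\frac1N\sum_i(\xi_i-E[\xi_i|\mathcal G])\Big|\le\frac{\sqrt{2Vz}+2z}{\sqrt N}.\tag{9}$$

The first bound is the exponential Markov inequality, using $e^x\le1+2x$ for $x=\xi_i^2/N\in[0,1]$. The second is Bernstein's inequality.

For $s=0$, apply (9) to $\xi_i=\varphi(\theta_0^{(i)})$ and to $\xi_i=\frac1M\sum_jF(\theta_0^{(i)},x_0^{(i,j)})$. In both cases $V\le1$, so (7) holds.

Assume (7) at time $s-1$, and let $\mathcal G$ be the history up to that time. Put $f_i=\frac1M\sum_jF(\bar\theta_s^{(i)},\tilde x_s^{(i,j)})$. When we average $\lambda_if_i$ over the inner resampling, $\lambda_i$ cancels the normalisation of the inner weights. Averaging next over the propagation and the jitter gives the exact identity
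$$\frac1N\sum_iE[\lambda_if_i|\mathcal G]=(\Gamma_sF,\pi_{s-1}^N).$$

Apply (9) to $\xi_i=\varphi(\bar\theta_s^{(i)})$ and to $\xi_i=\lambda_if_i$, noting that $|\lambda_if_i|\le\varphi(\bar\theta_s^{(i)})$. By (8) and the induction hypothesis, in both cases $V\le C(\varphi_+^2,\mu_{s-1}^N)\le C\log N$ w.h.p. The induction hypothesis also applies to $\Gamma_sF/(1+c_\kappa)$. Thus, w.h.p.,

$$\frac1N\sum_i\varphi(\bar\theta_s^{(i)})^2\le C\log N,\qquad\Big|\frac1N\sum_i\lambda_if_i-(\Gamma_sF,\pi_{s-1})\Big|\le\frac{C\log N}{\sqrt N}.\tag{10}$$

The case $F=\varphi=1$ shows that $\bar\lambda$ is within $C\log N/\sqrt N$ of $(\Gamma_s1,\pi_{s-1})\ge1/R$. So $\bar\lambda\ge1/(2R)$ w.h.p., small values of $N$ being absorbed in the constant. Taking the ratio and using $|(F,\pi_s)|\le C$, we get w.h.p.
$$\Big|\frac{\sum_i\lambda_if_i}{\sum_i\lambda_i}-(F,\pi_s)\Big|\le\frac{C\log N}{\sqrt N}.$$

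Finally, condition on everything before the outer resampling. Apply (9) to $\xi_i=\varphi(\theta_s^{(i)})$ and to $\xi_i=\frac1M\sum_jF(\theta_s^{(i)},x_s^{(i,j)})$. The latter has conditional mean $\sum_l\lambda_lf_l/\sum_l\lambda_l$. In both cases, (10) gives
$$V\le\frac1{N\bar\lambda}\sum_l\varphi(\bar\theta_s^{(l)})^2\le C\log N\quad\text{w.h.p.}$$
This proves (7) at time $s$. ∎

## 4. KERNEL DENSITY ESTIMATORS

Equip $\mathcal P_n$ with the inner product

$$\langle q,r\rangle_N=\int_{\mathsf S}q(\theta)r(\theta)\Big(\mu_0(\theta)+\frac1N\Big)d\theta\tag{11}$$

and the associated norm $\|\cdot\|_N$. Let $\{e_j\}$ be an orthonormal basis. The Christoffel–Darboux kernel $K_N(\theta,\theta')=\sum_je_j(\theta)e_j(\theta')$ depends only on $\mu_0$, $n$ and $N$, so it can be computed before any data arrive. Our estimators are

$$\hat L(\theta)=\frac1N\sum_{i=1}^NK_N(\theta,\theta_t^{(i)}),\qquad\hat\mu_{t,k}^N(u)=\int\hat L(u,v)\,\mu_0(u,v)\,dv.\tag{12}$$

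They depend on the particles through the $(n+1)^d$ averages $(e_j,\mu_t^N)$. Negative values can be replaced by zero without increasing the error. Define

$$\varrho(\beta,k)=\min\Big\{\frac12,\frac{\beta}{\beta+k}\Big\}.\tag{13}$$

**Theorem 1.** *Let the model be $(\alpha,R)$-regular at time $t$, and let $\kappa_N$ satisfy (5). Let $M\ge1$ be arbitrary and $(\log N)^{1/\alpha}\le n\le N^{1/d}$. With probability at least $1-CN^{-2}$, the following bounds hold for $1\le k\le d$.*

*(a) If $\mu_0$ is $\beta$-Hölder with $\beta\ge1$, then*
$$\sup_{u\in[0,1]^k}|\hat\mu_{t,k}^N(u)-\mu_{t,k}(u)|\le Cn^\gamma N^{-\varrho(\beta,k)}.\tag{14}$$

*(b) If $\mu_0$ is thick with exponent $b$, then*
$$|\hat\mu_{t,k}^N(u)-\mu_{t,k}(u)|\le Cn^\gamma N^{-1/2}\,\mu_{t,k}(u)\quad\text{for all }u\in[0,1]^k.\tag{15}$$

*The exponent $\gamma$ depends only on $d$ and on $\beta$ or $b$. The constant $C$ depends only on these and on $t,\alpha,R,c_\kappa$ and $\mu_0$.*

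**Proof.** We let $\gamma$ increase from line to line, and note that $n\ge\log N$. If $q\in\mathcal P_n$ and $\|q\|_N\le1$, then $(q^2,\mu_0)\le1$ and $\int_{\mathsf S}q^2\le N$. So (1) gives

$$\|q\|_\infty+\|\nabla q\|_\infty+\|\nabla^2q\|_\infty\le Cn^{d+4}\sqrt N.\tag{16}$$

*Step 1: the gradient is small on average.* Combining (16) directly with (5) would give a jittering error that does not tend to zero. We claim that the factor $\sqrt N$ disappears under the prior:

$$(\|\nabla q\|,\mu_0)\le Cn^\gamma\qquad\text{for }q\in\mathcal P_n,\ \|q\|_N\le1.\tag{17}$$

Suppose first that $\mu_0$ is thick, and let $\theta^*$ maximise $|q|$ on $\mathsf D$. By (2) and convexity, $|q|\ge|q(\theta^*)|/2$ at all points of $\mathsf D$ within distance $cn^{-2}$ of $\theta^*$. These points have prior mass at least $cn^{-2b}$. Therefore

$$\sup_{\mathsf D}|q|\le Cn^b\|q\|_N\qquad\text{for all }q\in\mathcal P_n,\tag{18}$$

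and (17) follows from (2).

Now suppose that $\mu_0$ is $\beta$-Hölder, and hence Lipschitz. Let $\Lambda$ bound both $\mu_0$ and its Lipschitz constant. Fix all coordinates but one. Let $p$ and $w$ be the resulting restrictions of $q$ and $\mu_0$ to $[0,1]$, and put $\|p\|_w^2=\int_0^1p^2w$. We bound $\int_0^1|p'|w$, and may assume that $p$ is not constant.

For each complex zero of $p$, counted with multiplicity, let $z_j$ be the nearest point of $[0,1]$. There are at most $n$ such points. Define
$$r_j=\frac{w(z_j)}{2\Lambda}\le\frac12,\qquad I_j=\big\{x\in[0,1]:|x-z_j|\le\max(r_j,N^{-1/2})\big\}.$$
There are three kinds of contribution to the integral.

(i) *The complement of $\bigcup_jI_j$.* Any $x\in[0,1]$ is at least as close to $z_j$ as to the corresponding zero. The logarithmic derivative therefore gives $|p'(x)|\le|p(x)|\sum_j|x-z_j|^{-1}$. For $x\notin I_j$ we also have
$$w(x)\le2\Lambda r_j+\Lambda|x-z_j|\le3\Lambda|x-z_j|.$$
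By the Cauchy–Schwarz inequality, the $j$th term contributes at most
$$\|p\|_w\Big(\int_{[0,1]\setminus I_j}\frac{3\Lambda\,dx}{|x-z_j|}\Big)^{1/2}\le\|p\|_w\sqrt{3\Lambda\log N}.$$

(ii) *An interval $I_j$ with $r_j\ge N^{-1/2}$.* Its length is at least $r_j$, and $\Lambda r_j\le w\le3\Lambda r_j$ on it. By (1),
$$\int_{I_j}|p'|w\le6\Lambda r_jn^2\sup_{I_j}|p|\le6\Lambda r_jn^2\,\frac{(n+1)\|p\|_w}{\sqrt\Lambda\,r_j}\le Cn^3\|p\|_w.$$

(iii) *An interval $I_j$ with $r_j<N^{-1/2}$.* Its length is at most $2N^{-1/2}$, and $w\le3\Lambda N^{-1/2}$ on it. By (16), it contributes at most $6\Lambda N^{-1}\|\nabla q\|_\infty\le Cn^{d+4}$.

Summing over $j$ yields $\int_0^1|p'|w\le Cn^\gamma(\|p\|_w+1)$. The integral of $\|p\|_w$ over the remaining coordinates is at most $(q^2,\mu_0)^{1/2}\le1$. Adding the $d$ coordinate directions proves (17).

*Step 2: integrals of polynomials.* Let $q\in\mathcal P_n$ with $\|q\|_N\le1$. By (5), $E[\|\Theta_s-\Theta_0\|^2|\Theta_0]\le s^2c_\kappa^2/N$. Write
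$$q(\Theta_t)\mathcal L_t(\Theta_{1:t})-q(\Theta_0)\ell_t(\Theta_0)=[q(\Theta_t)-q(\Theta_0)]\mathcal L_t(\Theta_{1:t})+q(\Theta_0)[\mathcal L_t(\Theta_{1:t})-\ell_t(\Theta_0)].$$
For the first term, use $0\le\mathcal L_t\le1$ and Taylor's formula at $\Theta_0$. For the second, use (R2). This gives
$$\big|E[q(\Theta_t)\mathcal L_t(\Theta_{1:t})]-(q\ell_t,\mu_0)\big|\le\frac C{\sqrt N}\big(\|\nabla q\|+|q|,\mu_0\big)+\frac CN\|\nabla^2q\|_\infty\le\frac{Cn^\gamma}{\sqrt N},$$
where the last step uses (16) and (17).

Likewise, $E\mathcal L_t(\Theta_{1:t})$ and $(\ell_t,\mu_0)$ differ by at most $C/\sqrt N$. Both are at least $1/R$, and $|(q\ell_t,\mu_0)|\le1$. Hence (6) gives $|(q,\pi_t)-(q,\mu_t)|\le Cn^\gamma/\sqrt N$.

By (16), $|q|/(Cn^{d+4})$ is an envelope. Lemma 2 then shows that, for each such $q$,

$$|(q,\mu_t^N)-(q,\mu_t)|\le Cn^\gamma N^{-1/2}\qquad\text{w.h.p.}\tag{19}$$

*Step 3: the error in the norm $\|\cdot\|_N$.* By (R1), (R3) and the choice of $n$, there is $P\in\mathcal P_n$ with $\|L_t-P\|_\infty\le R^2/N$. In particular, $\|P\|_\infty\le C$. Since $\langle\hat L,e_j\rangle_N=(e_j,\mu_t^N)$, we have
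$$\langle\hat L-P,e_j\rangle_N=\big[(e_j,\mu_t^N)-(e_j,\mu_t)\big]+\big(e_j(L_t-P),\mu_0\big)-\frac1N\int_{\mathsf S}e_jP.$$
The first term is controlled by (19). The second is at most $R^2/N$ in absolute value. The third is at most $C/\sqrt N$, because $\int e_j^2\le N$.

There are $(n+1)^d\le2^dN$ basis functions. A union bound and Parseval's identity show that, with probability at least $1-CN^{-2}$,

$$\|\hat L-P\|_N\le Cn^\gamma N^{-1/2}.\tag{20}$$

We work on this event from now on.

*Step 4: thick priors.* By (18) and (20), $\sup_{\mathsf D}|\hat L-L_t|\le Cn^\gamma N^{-1/2}$. Multiply by $\mu_0$, which vanishes outside $\mathsf D$ and satisfies $\mu_0\le R\mu_t$. Integrating over $v$ proves (15).

*Step 5: Hölder priors.* Write $\varrho=\varrho(\beta,k)$. By (20) and the choice of $P$, it suffices to prove that

$$\sup_u\int|q(u,v)|\,\mu_0(u,v)\,dv\le Cn^\gamma N^{-\varrho}\qquad\text{for }q\in\mathcal P_n,\ \|q\|_N\le N^{-1/2}.\tag{21}$$

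Such a polynomial satisfies $\int q^2\le1$, so $\|q\|_\infty\le(n+1)^d$. Moreover, $\mathcal I(v)=\int q(u',v)^2\mu_0(u',v)\,du'$ satisfies $\int\mathcal I(v)\,dv\le1/N$.

Fix $(u,v)$ with $w_0=\mu_0(u,v)>0$. Take a cube $\mathsf Q\subseteq[0,1]^k$ that contains $u$ and has side $\rho=\delta n^{-2}w_0^{1/\beta}$. Here $\delta$ is a small constant, chosen below, and small enough that $\rho\le1$. Let $\mathsf Q'\subset\mathsf Q$ be a cube of side $\rho/(4kn^2)$ containing a maximiser of $|q(\cdot,v)|$ over $\mathsf Q$. By (1), $|q(\cdot,v)|\ge|q(u,v)|/2$ on $\mathsf Q'$.

Let $T$ be the Taylor polynomial of $\mu_0(\cdot,v)$ at $u$, of degree $\lceil\beta\rceil-1$. In coordinates that map $\mathsf Q'$ to the unit cube, the point $u$ has norm at most $Cn^2$. By equivalence of norms in finite dimension, the coefficients of $T$ in these coordinates are at most $C$ times the average of $|T|$ over $\mathsf Q'$. Also $|T-\mu_0(\cdot,v)|\le C\rho^\beta$ on $\mathsf Q$. Hence
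$$w_0=T(u)\le\frac{Cn^{2\beta}}{|\mathsf Q'|}\int_{\mathsf Q'}|T|\le\frac{Cn^{2\beta}}{|\mathsf Q'|}\int_{\mathsf Q'}\mu_0(u',v)\,du'+C\delta^\beta w_0,$$
with $C$ independent of $\delta$. Choose $\delta$ so that the last term is at most $w_0/2$. Since $|\mathsf Q'|=cn^{-4k}w_0^{k/\beta}$, we obtain
$$q(u,v)^2\,w_0^{1+k/\beta}\le Cn^{2\beta+4k}\,\mathcal I(v).$$

Now $1/\varrho=\max\{2,1+k/\beta\}$. The bounds on $\|q\|_\infty$ and $\|\mu_0\|_\infty$ therefore give
$$\big(|q(u,v)|\,\mu_0(u,v)\big)^{1/\varrho}\le Cn^\gamma\,\mathcal I(v),$$
which also holds when $w_0=0$. Integrating over $v$ and applying Jensen's inequality proves (21). ∎

**Corollary 1.** *Consider the Lorenz 96 model (4), with $X_0$ as in Lemma 1 and with $t$ and $y_{1:t}$ fixed. Assume (5), let $M=M(N)\ge1$ be arbitrary, and take $n=\lceil e^{\sqrt{\log N}}\rceil$ in (12). If $\mu_0$ is Lipschitz on $\mathsf S$, then for every $\epsilon>0$ there is an almost surely finite random variable $U^\epsilon$ such that, for all $N$,*

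$$\sup_{\mathsf f}|\hat\mu_{t,\mathsf F}^N(\mathsf f)-\mu_{t,\mathsf F}(\mathsf f)|\le U^\epsilon N^{-\frac{1-\epsilon}2},\tag{22}$$

$$\sup_{\mathsf a}|\hat\mu_{t,\mathsf A}^N(\mathsf a)-\mu_{t,\mathsf A}(\mathsf a)|\le U^\epsilon N^{-\frac{1-\epsilon}3}.\tag{23}$$

*If $\mu_0$ has a Lipschitz gradient, both exponents can be taken to be $(1-\epsilon)/2$. If $\mu_0$ is thick, whether Lipschitz or not, the exponent $(1-\epsilon)/2$ holds for both marginals and for the joint pdf.*

**Proof.** By Lemma 1, Theorem 1 applies for all large $N$, and $n^\gamma=N^{o(1)}$. We have $\varrho(1,1)=\varrho(2,2)=1/2$ and $\varrho(1,2)=1/3$. In the thick case we also use $\mu_t\le R\|\mu_0\|_\infty$. The failure probabilities are summable. By the Borel–Cantelli lemma, almost surely only finitely many $N$ are exceptional, however the runs are coupled. The error is finite for each of them. ∎

**Remark 1.** The degree in Corollary 1 requires no knowledge of $\alpha$. With $n=\lceil(\log N)^{1/\alpha}\rceil$, the loss in (22) and (23) is only a power of $\log N$.

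**Remark 2.** If the initialisation may be changed, the exponent $1/2$ is available for every prior. Start Algorithm 2 from the uniform pdf and use the corresponding kernel. By Theorem 1(b), $\hat L$ approximates $\ell_t/\int\ell_t$ on all of $\mathsf S$ with relative error at most $\eta=Cn^\gamma N^{-1/2}$. When $\eta\le1/2$, the function $\mu_0\hat L/(\hat L,\mu_0)$ then approximates the posterior with relative error at most $4\eta$, simultaneously for all priors $\mu_0$.

## 5. LOWER BOUNDS

A **particle estimator** is any measurable function of the parameter particles $\{\theta_s^{(i)}:s\le t,\ i\le N\}$. It may use the prior and the jittering kernel, but has no other access to the likelihood or the data. Both (12) and the estimators of [4] are of this type. Its error is its sup-norm distance to $\mu_{t,k}$.

**Theorem 2.** *Assume (5), and let $M=M(N)\ge1$ be arbitrary.*

*(a) Let $t=1$, $\beta\ge1$ and $1\le k\le d$. There is a $\beta$-Hölder prior with the following property. For every $\alpha\in(0,1)$, every $\epsilon>0$ and all large $N$, each particle estimator has error at least $N^{-\varrho(\beta,k)-\epsilon}$, with probability at least $1/4$, in some $(\alpha,4)$-regular model with this prior.*

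*(b) In the Lorenz 96 model, fix the prior, $t$ and $y_{1:t-1}$. Suppose that $\mu_{t,k}$ differs for two values $y$ and $y'$ of $y_t$. Then there is $c>0$ such that, for all large $N$, each particle estimator has error at least $cN^{-1/2}$, with probability at least $1/4$, for some $y_t$ on the segment $[y,y']$.*

**Proof.** We use Le Cam's two-point method [16]. Suppose that the laws of the particles in two experiments are within total variation distance $1/2$, and that the targets are at distance $h$. Then every estimator has error at least $h/2$, with probability at least $1/4$, in one of the experiments.

In each pair below, the two runs can be taken identical until the weights $\lambda_i$ and $\lambda_i'$ are computed at time $t$. Condition on this common history. For nonzero vectors $a$ and $a'$,
$$\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a\|}.$$
Applied to the square roots of the weights, this bounds the Hellinger distance for one resampling draw. The squared Hellinger distance is subadditive over independent draws, and it dominates the squared total variation distance. So the conditional total variation distance satisfies

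$$\mathrm{TV}^2\le\frac4{\bar\lambda}\sum_{i=1}^N\Big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\Big)^2.\tag{24}$$

The unconditional distance is at most $E[\mathrm{TV}]$.

*(a)* Take two models with the same state dynamics and a binary observation. Whatever the state, the observed value has probability $1/2$ in the first model and $(1+\delta q(u))/2$ in the second. The polynomial $0\le q\le1$ and the number $0<\delta\le1$ are chosen below. By (24) and (5),

$$E[\mathrm{TV}^2]\le N\delta^2E\,q(\bar\theta_1^{(1)})^2\le2\delta^2\big[N(q^2,\mu_0)+c_\kappa^2\|\nabla q\|_\infty^2\big].\tag{25}$$

If $\beta\ge k$, take the uniform prior, let $q$ be the first coordinate, and put $\delta=1/(2\sqrt N)$. Both models are $(\alpha,4)$-regular. The first inequality in (25) gives $E[\mathrm{TV}]\le1/2$. The targets differ by at least $\delta/4$ where $q=1$, which proves this case.

Now let $\beta<k$. Choose a smooth function $\psi$ on $\mathbb R^k$, supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Put
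$$u_j=\Big(\frac1j,\frac12,\dots,\frac12\Big),\qquad r_j=\exp(-e^{\sqrt j}),\qquad\mu_0(u,v)=c_0\sum_{j\ge j_0}r_j^\beta\,\psi\Big(\frac{u-u_j}{r_j}\Big),$$
where $c_0$ normalises the pdf. For large $j_0$, the balls $B_j$ with centres $u_j$ and radii $r_j$ are disjoint and lie in the cube. Moreover, $u_j$ is at distance at least $1/(4j^2)$ from every other ball. The summands have disjoint supports and uniformly bounded $\beta$-Hölder norms, so $\mu_0$ is $\beta$-Hölder.

Given a large $N$, let $j$ be the first index with $r_j\le N^{-1/(\beta+k)}$. Then $j=O((\log\log N)^2)$. Since $\log r_j/\log r_{j-1}\to1$, we also have $r_j=N^{-1/(\beta+k)-o(1)}$. Set
$$m=\lceil16kj^4\log N\rceil,\qquad q(u)=\Big(1-\frac{\|u-u_j\|^2}k\Big)^m,\qquad\delta=e^{-(2m)^\alpha}.$$
Then $q\in\mathcal P_{2m}$, $0\le q\le1=q(u_j)$ and $\|\nabla q\|_\infty\le2m$. On all balls other than $B_j$ we have $q\le1/N$. It follows that
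$$(q^2,\mu_0)\le(q,\mu_0)\le Cr_j^{\beta+k}+\frac1N\le\frac CN.$$
Because $0<\alpha<1$, we have $\delta=N^{-o(1)}$ and $\delta m\to0$.

Both models are $(\alpha,4)$-regular for large $N$. Conditions (R1) and (R2) are immediate. For (R3), use the constant $1/2$ at degrees below $2m$, and the likelihood itself from degree $2m$ on.

By (25), $E[\mathrm{TV}^2]\le C\delta^2m^2\to0$. At the point $u_j$, the two targets differ by
$$c_0r_j^\beta\Big(\frac{1+\delta}{1+\delta(q,\mu_0)}-1\Big)\ge\frac{c_0r_j^\beta\delta}4=N^{-\beta/(\beta+k)-o(1)}.$$
This proves (a).

*(b)* Let $h_0>0$ be the distance between the targets for $y$ and $y'$. Divide $[y,y']$ into $\lceil A\sqrt N\rceil$ equal parts, where $A$ is a constant to be chosen. By the triangle inequality, two consecutive division points have targets at distance at least $h_0/\lceil A\sqrt N\rceil$. We compare these two values of $y_t$.

The function $\sqrt{g_{t,\theta}(x)}$ is Lipschitz in $y_t$, uniformly in $x$. Since $\sqrt{\lambda_i}$ is the root mean square of $M$ of its values,
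$$\Big|\sqrt{\lambda_i}-\sqrt{\lambda_i'}\Big|\le\frac C{A\sqrt N}.$$
The function $\mathcal L_t$ is positive and jointly continuous in $(\theta_{1:t},y_t)$, so (R1) holds with a single $R$ along the segment. By Lemma 2, $\bar\lambda\ge1/(2R)$ w.h.p. Hence (24) gives $E[\mathrm{TV}]\le C/A+CN^{-3}$. This is at most $1/2$ when $A$ and $N$ are large. ∎

## 6. CONCLUSIONS

For regular models, the parameter particles of the nested filter determine the posterior pdf more accurately than the smoothness of that pdf alone would allow. For the Lorenz 96 model with a Lipschitz prior and an exponentially integrable initial state, the exponents $1/6$ and $1/10$ of [4] improve to $1/2$ and $1/3$. Both equal $1/2$ for thick priors. The inner filters may have any size, and only a second moment bound on the jitter is needed.

These results concern a fixed time and large $N$. The constants depend on the time horizon and the state dimension, and the value of $\alpha$ supplied by Lemma 1 is very small, so we make no claim about moderate sample sizes. The lower bounds apply to particle estimators only. The optimality of $1/3$ is proved over the class of regular models, and not for the Lorenz 96 model alone.
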